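# What the Lagged Feedbacks of a tanh Neural Filter Can Carry

Claude

*Autonomous unpublished manuscript*

***Abstract*—A recurrent multilayer perceptron (RMLP) with one hidden layer of tanh neurons can approximate the minimum variance filter on a finite time interval. We ask which statistics of the measurements its lagged feedbacks can carry exactly, if all weights and all measurable decoders are allowed. For statistics built from algebraic and trigonometric functions, we show that the network must store separately every measurement component on which the statistic depends. A linear estimate that involves $n$ measurement times thus needs at least $n$ neurons.**

**As a consequence, some filters cannot be approximated over an unlimited time. Let a unit vector be rotated at each step by a measured angular increment, which is a bounded process plus i.i.d. noise with a density. The optimal filter makes no error. Yet every such RMLP, of any size and in exact arithmetic, is in the long run no better than the zero estimate. For rotations in three dimensions, the same holds for gated networks with bounded state.**

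**For planar rotations and bounded measurements, by contrast, a tanh RMLP of a size independent of the interval attains a given accuracy on each finite interval, and a ReLU network attains it for all time.**

## I. Introduction

Optimal filtering is the problem of estimating a signal $x(t)$ from the measurements $y^t=(y(1),\dots,y(t))$. Its mean square solution is $E[x(t)\mid y^t]$. In the synthetic approach of Lo [14], the estimate is the output $\alpha(t)$ of a recurrent multilayer perceptron (RMLP), whose weights $w$ are trained to reduce

$$C_T(w)=\frac1T\sum_{t=1}^T E\|\alpha(t)-x(t)\|^2. \tag{1.1}$$

Lo showed that, for fixed $T$ and measurements of compact range, such a neural filter approaches the minimum variance filter as its hidden layer grows. He regarded the lagged feedbacks as holding conditional statistics, much as the state of a Kalman filter does. His proof, however, uses them as a delay line for $T-1$ raw measurements, which he acknowledged to be impractical.

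Can the feedbacks hold a statistic such as the Kalman estimate exactly, without holding the raw measurements? If they cannot, does the loss matter?

Theorem 1 answers the first question for one hidden layer of tanh neurons and for statistics built from algebraic and trigonometric functions. Whatever the weights and the decoder, the network carries such a statistic only by carrying separately each measurement component that enters it. For Lo's own linear example, a delay line is the smallest network that carries the Kalman estimate.

Theorem 2 answers the second question. Its simplest case is the heading

$$x(t)=(\cos\theta(t),\sin\theta(t)),\qquad \theta(t)=y(1)+\dots+y(t), \tag{1.2}$$

where the increments $y(t)$ are i.i.d. with a density. The optimal error is $0$, and the zero estimate has error $1$. We prove that every tanh RMLP has $\liminf_T C_T\ge1$. Time-varying weights do not help as long as they are bounded. For rotations in three dimensions, the conclusion extends to multilayer, GRU [5] and LSTM [9] networks with bounded state.

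Earlier approximation theorems that are uniform in time concern targets that forget the remote past. They assume fading memory [11], a fixed functional of a stationary input [10], or an exponentially stable filter recursion, as in the theorem of Bishop and Bonilla for ReLU networks [3]. Theorem 2 shows that for tanh networks such a hypothesis cannot simply be dropped, even if the measurements are bounded and i.i.d. and the optimal filter is a two-dimensional analytic recursion.

The known obstacles to long analog memory are of another kind. Maass and Sontag [15] assume noise in the neurons. Ságodi *et al.* [17] analyze the drift caused by perturbing a continuous attractor, and observe it in networks trained to integrate angular velocity. Such results do not exclude a perfectly tuned noiseless network. Perfect tuning does give exact integrators with linear neurons [6] and exact ring attractors with a few threshold-linear neurons [16], and noiseless sigmoidal networks can simulate Turing machines [12]. To our knowledge, no earlier result rules out lasting integration by tanh networks of all sizes with all real weights.

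The analytic structure of tanh has been used before to identify a network from its output [7], [18]. Our decoder is an arbitrary function of the state, and we use a different tool, the transcendence theorem of Ax [2].

## II. RMLP's and the Statistics They Carry

An RMLP with $m$ inputs and $N$ hidden neurons is given by

$$\beta(t)=\tanh\eta(t), \tag{2.1}$$
$$\eta(t)=b_t+U_t\,y(t)+W_t\,\beta(t-1), \tag{2.2}$$
$$\alpha(t)=c_t+V_t\,\beta(t), \tag{2.3}$$

where tanh acts componentwise and $\beta(0)\in[-1,1]^N$ is fixed. Any other initial state can be absorbed into $b_1$. The weights are real and deterministic. They are constant in [14], but we let them depend on $t$. Full interconnection, ring connection and output feedback are all included.

A *gated network* also has a state $\beta(t)\in\mathbb R^N$ with $\beta(0)$ fixed. At time $t$ it evaluates finitely many *units* in order. Each unit is the tanh of an *argument*, which is a linear function of $y(t)$ plus a real polynomial in $\beta(t-1)$ and the units already evaluated. The new state is a real polynomial in $\beta(t-1)$ and the units. Every RMLP is a gated network. So are multilayer tanh networks with arbitrary lagged feedbacks and, since the logistic function is $(1+\tanh(\cdot/2))/2$, the GRU and the LSTM.

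Fix $n$ and write $y=(y(1),\dots,y(n))\in\mathbb R^{mn}$. A *statistic* is a real analytic function $f$ on a connected open set $O\subset\mathbb R^{mn}$. A network *carries* $f$ at time $n$ if there is a Borel function $\Phi$ such that

$$f(y)=\Phi(\beta(n))$$

on a subset of $O$ of positive Lebesgue measure. This weak requirement makes the lower bounds below stronger.

Let $J(y)=\partial\beta(n)/\partial y$, and let $r\le N$ be its maximal rank. By analyticity, the rank equals $r$ outside a closed null set.

*Lemma 1:* A gated network carries $f$ if and only if all minors of order $r+1$ of the matrix $[J;df]$, obtained by appending the row $df$ to $J$, vanish identically on $O$.

*Proof:* Near a point where $J$ has rank $r$, the constant rank theorem gives coordinates $(z,z')$, with $z\in\mathbb R^r$, in which $\beta(n)$ is an embedding of $z$ alone. If the minors vanish, then $df$ annihilates $\ker J$. Hence $f$ is locally a function of $z$, and so of $\beta(n)$.

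If some minor does not vanish identically, then $[J;df]$ has rank $r+1$ almost everywhere. Near any such point, $f$ can be taken as one of the coordinates $z'$. The set $\{f=\Phi(\beta(n))\}$ meets each line in that coordinate direction at most once, so it is null by Fubini's theorem. Countably many such neighborhoods cover almost all of $O$. ∎

The carried linear forms therefore make up a vector space $\mathcal L$. It lies in the row space of $J$ at every point of rank $r$, so that

$$\dim\mathcal L\le N. \tag{2.4}$$

We call $f$ *algebraic-trigonometric* if its first partial derivatives are algebraic over a field

$$K=\mathbb C(y,e^{i\theta_1},\dots,e^{i\theta_l}), \tag{2.5}$$

where the $\theta_j$ are real-valued analytic functions on $O$ that are algebraic over $\mathbb C(y)$. Examples are polynomials, algebraic functions, their logarithms and arctangents, and polynomials in their sines and cosines.

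Functions will be called *rationally independent* if no nontrivial linear combination of them with rational coefficients is constant.

*Ax's Theorem:* Let $\varphi_1,\dots,\varphi_k$ be rationally independent complex-valued analytic functions on a connected open subset of $\mathbb R^h$ or $\mathbb C^h$. Let $g$ be a finite family of analytic functions that contains a system of local coordinates. Then

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(g,\varphi_1,\dots,\varphi_k,e^{\varphi_1},\dots,e^{\varphi_k})\ge k+h. \tag{2.6}$$

Theorem 3 of [2] gives the bound $k+\operatorname{rank}(d\varphi)$ for the field without $g$. Each member of $g$ that raises the rank of the differentials also raises the transcendence degree, which yields (2.6).

## III. The Necessity of Storing Raw Measurements

For a finite family $f$ of statistics on $O$, let $S_t(f)\subset\mathbb R^m$ be the span of the partial gradients $\partial f/\partial y(t)$, taken over all members of the family and all points of $O$. The forms $a\cdot y(t)$, $a\in S_t(f)$, are the components of $y(t)$ on which $f$ depends.

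*Theorem 1:* Let $f$ be a finite family of algebraic-trigonometric statistics. An RMLP (2.1)–(2.2) carries every member of $f$ at time $n$ if and only if it carries $a\cdot y(t)$ at time $n$ for every $t\le n$ and every $a\in S_t(f)$. In that case,

$$N\ge\sum_{t=1}^n\dim S_t(f). \tag{3.1}$$

The proof takes four lemmas. The first two reduce the problem to linear statistics. The third replaces the recurrent network by a one-layer feedforward network with the same Jacobian at a given point, and the fourth treats that network.

Consider a gated network. Among the arguments of all its units at times $1,\dots,n$, choose a maximal rationally independent family $\xi_1,\dots,\xi_k$. Choose a positive integer $\nu$ such that every argument is a constant plus an integer combination of the $\xi_j/\nu$, and put

$$\zeta_j=\exp(2\xi_j/\nu).$$

Each unit has the form $(M-1)/(M+1)$, where $M$ is a Laurent monomial in $\zeta$ with a positive coefficient. By the chain rule, the entries of $J$ are polynomials in the units. They are therefore rational functions of $\zeta$ with constant coefficients.

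*Lemma 2:* The $\zeta_j$ are algebraically independent over every field $K$ of the form (2.5).

*Proof:* Let $\theta_1,\dots,\theta_{l'}$ be a maximal rationally independent subfamily of the $\theta_j$. Then $K$ is algebraic over $\mathbb C(y,e^{i\theta_1},\dots,e^{i\theta_{l'}})$.

The functions $i\theta_1,\dots,i\theta_{l'}$ are purely imaginary and the functions $2\xi_j/\nu$ are real, so together they are rationally independent. All of them are algebraic over $\mathbb C(y,\zeta)$. By (2.6), the field $\mathbb C(y,e^{i\theta_1},\dots,e^{i\theta_{l'}},\zeta)$ has transcendence degree at least $mn+l'+k$. This is the number of its generators, which are thus algebraically independent. ∎

*Lemma 3:* If a gated network carries an algebraic-trigonometric statistic $f$, then $df(y^1)\in\mathcal L$ for every $y^1\in O$.

*Proof:* Expand a minor of order $r+1$ of $[J;df]$ along the appended row and clear denominators. Lemma 1 gives

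$$\sum_j\mu_j(\zeta)\,\partial_jf=0,$$

where the $\mu_j$ are polynomials with constant coefficients. By Lemma 2, the $\zeta_j$ are algebraically independent over the algebraic extension of $K$ generated by the $\partial_jf$. Hence the coefficient of each monomial in $\zeta$ vanishes identically on $O$.

Evaluating these coefficients at $y^1$ shows that $\sum_j\mu_j(\zeta)\,\partial_jf(y^1)$ is the zero polynomial. So the same minor vanishes when $df$ is replaced by the constant row $df(y^1)$, and Lemma 1 applies. ∎

From now on in this section, the network is an RMLP.

*Lemma 4:* Let $Q$ be a polynomial such that $Q(\beta(1),\dots,\beta(n))=0$ for all $y$. Fix $t$ and an input $y^0$. Let $\eta^0$ and $A$ be the values at $y^0$ of $\eta(t)$ and of $\partial\eta(t)/\partial y^t$. Then $Q$ still vanishes if $\beta(t)$ is replaced by $\tanh(\eta^0+Ap)$, for any $p\in\mathbb R^{mt}$, while the other $\beta(\tau)$ keep their values at $y^0$.

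*Proof:* For each $\tau$, let $\xi(\tau)$ be a maximal rationally independent family of components of $\eta(\tau)$. Put $\zeta(\tau)=\exp(2\xi(\tau)/\nu)$, with a common denominator $\nu$. Then $\beta(\tau)=\Psi_\tau(\zeta(\tau))$ for a rational map $\Psi_\tau$ that is regular at positive arguments.

We claim that $\xi(1),\dots,\xi(j)$ are jointly rationally independent for every $j\le n$. Suppose that this holds for $j-1$. By Lemma 2 for the horizon $j-1$, the components of $y^{j-1}$ and of $\zeta(1),\dots,\zeta(j-1)$ are algebraically independent. They remain so when the new variables $y(j)$ are adjoined.

Suppose that $\lambda_1+\dots+\lambda_j$ is constant, where $\lambda_\tau$ is a rational combination of $\xi(\tau)$. By (2.2), $\lambda_\tau$ is a rational function of $y(\tau)$ and $\zeta(\tau-1)$, with $\zeta(0)$ empty. These groups of independent variables are disjoint for different $\tau$. Hence each $\lambda_\tau$ is constant, and its coefficients are zero. The claim follows by induction.

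Lemma 2 now shows that $\zeta(1),\dots,\zeta(n)$ are algebraically independent. Therefore $Q(\Psi_1,\dots,\Psi_n)$ is the zero rational function, and $\zeta(t)$ may be changed without changing the other $\zeta(\tau)$.

Finally, differentiate the affine relations that express $\eta(t)$ through $\xi(t)$. We find that $\eta^0+Ap$ satisfies the same relations. Thus $\tanh(\eta^0+Ap)=\Psi_t(\zeta')$ for some positive vector $\zeta'$. ∎

The dimension count in the next proof is the one familiar from the theory of atypical intersections [19].

*Lemma 5:* Let

$$G(p,q)=B\tanh(\eta^0+Ap)+B'q,$$

with real $A$, $B$, $B'$ and $\eta^0$, and let $(a^-,a^+)$ be a real row vector. Assume that $dG$ has rank $r$ at the origin, and that $[dG;(a^-,a^+)]$ has rank at most $r$ at every real point. Then $a^-p=0$ for every $(p,q)\in\ker dG(0,0)$.

*Proof:* The minors of order $r+1$ vanish also at complex points near the origin, so $dG$ has constant rank there. The equation $G=G(0,0)$ thus defines, near the origin, a complex manifold $F$ with tangent space $\ker dG(0,0)$. We take $F$ to be a small coordinate ball. The row $(a^-,a^+)$ annihilates all its tangent spaces, so

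$$a^-p+a^+q=0\quad\text{on }F. \tag{3.2}$$

Let $H$ be the smallest complex linear subspace that is defined by rational equations and contains $Ap$ for all $(p,q)\in F$. Put $k=\dim H$ and $P=\{p:Ap\in H\}$, with $p$ complex. Choose a set $I$ of $k$ indices that give coordinates on $H$. The functions $(Ap)_j$, $j\in I$, vanish at the origin, so they are rationally independent on $F$ by the minimality of $H$.

There are a positive integer $\nu$ and a rational map $\Psi$, regular at $\mathbf 1=(1,\dots,1)$, such that $\tanh(\eta^0+Ap)=\Psi(\zeta)$ whenever $p\in P$ is small and

$$\zeta=\exp\big(2(Ap)_I/\nu\big). \tag{3.3}$$

Let $\Gamma$ be the set of $(p,\zeta,q)$ with $(p,q)\in F$ and $\zeta$ given by (3.3). Let $Y$ be the Zariski closure of the projection of $\Gamma$ to the variables $(\zeta,q)$. It is irreducible, because the analytic functions on $F$ form an integral domain. We have $\Gamma\subset P\times Y$.

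The rational identity $B\Psi(\zeta)+B'q=G(0,0)$ holds on $\Gamma$, and hence on $Y$ near $(\mathbf 1,0)$. Consequently, a point of $P\times Y$ near $(0,\mathbf 1,0)$ that satisfies (3.3) has $G(p,q)=G(0,0)$ and belongs to $\Gamma$. Locally, then, $\Gamma$ is cut out of $P\times Y$ by $k$ holomorphic equations. An irreducible complex algebraic variety has the same dimension at all its points, and each equation lowers the local dimension by at most one [4]. Hence

$$\dim F\ge\dim(P\times Y)-k.$$

On the other hand, (2.6) applied on $F$ shows that the Zariski closure of $\Gamma$ has dimension at least $k+\dim F$. Since $P\times Y$ is irreducible, this closure is all of $P\times Y$.

It follows that (3.2) holds throughout $P\times Y$. Taking $(\zeta,q)=(\mathbf 1,0)$ gives $a^-p=0$ for all $p\in P$. Every tangent vector $(p,q)$ of $F$ has $p\in P$, which proves the lemma. ∎

*Proof of Theorem 1:* We first show that $\mathcal L$ splits according to time. Let $a=(a_1,\dots,a_n)\in\mathcal L$, fix $t<n$, and write $a^-=(a_1,\dots,a_t)$ and $a^+=(a_{t+1},\dots,a_n)$. With $D_\tau=\operatorname{diag}(1-\beta_j(\tau)^2)$, the $\tau$th block of $J$ is

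$$D_nW_nD_{n-1}\cdots W_{\tau+1}D_\tau U_\tau.$$

Hence

$$J=[\,BD_tA,\ B'\,],$$

where $A=\partial\eta(t)/\partial y^t$ is a polynomial in $\beta(1),\dots,\beta(t-1)$, and $B$ and $B'$ are polynomials in $\beta(t+1),\dots,\beta(n)$.

Freeze $A$, $B$, $B'$ and $\eta^0=\eta(t)$ at an input $y^0$ where $J$ has rank $r$, and form $G$ as in Lemma 5. Then $dG(0,0)=J(y^0)$, and $dG(p,q)$ is obtained from $J(y^0)$ by replacing $\beta(t)$ with $\tanh(\eta^0+Ap)$.

The minors of order $r+1$ of $[J;a]$ are polynomials in the $\beta(\tau)$ that vanish for all $y$. By Lemma 4, $[dG;a]$ has rank at most $r$ at every real point. By Lemma 5, $(a^-,0)$ annihilates $\ker J(y^0)$, and so lies in the row space of $J(y^0)$. Since $y^0$ was any point of rank $r$, Lemma 1 gives $(a^-,0)\in\mathcal L$. Subtracting these forms for consecutive $t$, we find that each $a_t\cdot y(t)$ belongs to $\mathcal L$.

Now suppose that every member of $f$ is carried. By Lemma 3 and the splitting, $\mathcal L$ contains $S_1(f)\oplus\dots\oplus S_n(f)$, and (3.1) follows from (2.4). Conversely, if $\mathcal L$ contains this direct sum, then it contains the differential of every member of $f$ at every point, and Lemma 1 shows that every member is carried. ∎

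With time-varying weights, the bound (3.1) is attained for every $f$. At time $t$, let $\dim S_t(f)$ unused neurons read a basis of $S_t(f)$, and afterwards let each feed back only to itself. With constant weights and $m=1$, a delay line attains the bound whenever $f$ depends on all $n$ measurements.

## IV. Filtering over an Unlimited Time

Let $X_1,\dots,X_m$ be real skew-symmetric $d\times d$ matrices. For $z\in\mathbb R^m$, put $X(z)=\sum_i z_iX_i$ and $R(z)=\exp X(z)$. Consider the signal/sensor system

$$y(t)=s(t)+v(t), \tag{4.1}$$
$$x(t)=R(y(t))\,x(t-1). \tag{4.2}$$

Here $x(0)$ is a known unit vector, and the $v(t)$ are i.i.d. with a density on $\mathbb R^m$. The process $s$ is independent of $v$ and bounded by a constant, but is otherwise arbitrary.

The signal turns by exactly the measured increment, so the minimum variance filter has error $0$. The heading (1.2) is the case $m=1$, $d=2$, $s=0$. Rotation in three dimensions is the case $m=d=3$ with $X(z)x=z\times x$.

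*Theorem 2:* Consider the system (4.1)–(4.2).

1) *Assume that the $X_i$ have no common nonzero null vector. Then, for every $N$ and every $\Lambda<\infty$,*
$$\lim_{T\to\infty}\ \inf_w C_T(w)=1,$$
*where the infimum is over all RMLP's (2.1)–(2.3) with $N$ neurons whose weights and biases, constant or not, are at most $\Lambda$ in absolute value. In particular, $\liminf_T C_T\ge1$ for every RMLP with constant weights.*

2) *Assume that the commutators $[X_i,X_j]$ have no common nonzero null vector. Then $\liminf_T C_T\ge1$ for every gated network with constant coefficients whose state stays almost surely in a fixed bounded set and whose output is a continuous function of its state.*

*Proof:* The zero output gives $C_T=1$, and $\|\alpha-x\|^2\ge1-2\langle\alpha,x\rangle$. If either assertion fails, there are therefore $\delta>0$, horizons $T_j\to\infty$, and admissible networks such that

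$$\frac1{T_j}\sum_{t=1}^{T_j}E\langle\alpha(t),x(t)\rangle\ge\delta. \tag{4.3}$$

In 2), the network is the same for all $j$. By conditioning on $s$, we may take $s$ to be a deterministic sequence, depending on $j$.

*A stationary limit.* Let $\sigma(t)$ list the weights and the values of $s$ at times $t,t+1,\dots$, with arbitrary admissible entries at time $0$. It is a point of a compact metrizable product space, and $\sigma(t+1)$ is its shift. The process

$$Z(t)=(\sigma(t),\beta(t),x(t))$$

is a homogeneous Markov chain whose transition operator $\mathcal P$ does not depend on $j$. By dominated convergence, $\mathcal P$ maps bounded continuous functions to bounded continuous functions.

Let $\pi_j$ be the average of the laws of $Z(1),\dots,Z(T_j)$. These measures are supported in one compact set, so a subsequence converges weakly to some $\pi$. For bounded continuous $g$,

$$\Big|\int(\mathcal Pg-g)\,d\pi_j\Big|\le\frac{2\sup|g|}{T_j}.$$

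Hence $\pi$ is invariant. The output $\alpha$ is a continuous function of $(\sigma,\beta)$, so (4.3) gives $\int\langle\alpha,x\rangle\,d\pi\ge\delta$. It follows that the Borel function

$$\Phi(\sigma,\beta)=E_\pi[x\mid\sigma,\beta]$$

is nonzero with positive probability.

*An exact identity.* We now use an argument that is standard for compact group extensions in ergodic theory (cf. [8]). Start the chain from $\pi$, with noises independent of $Z(0)$. Put $n=N+2$, $\Phi_t=\Phi(\sigma(t),\beta(t))$, and $\Pi=R(y(n))\cdots R(y(1))$.

Given $\sigma(0)$, $\beta(0)$ and $v(1),\dots,v(n)$, the conditional mean of $x(n)$ is $\Pi\Phi_0$. These variables determine $\sigma(n)$ and $\beta(n)$. By stationarity and the tower property,

$$\Phi_n=E[\Pi\Phi_0\mid\sigma(n),\beta(n)].$$

Since $\Pi$ is orthogonal, $E\|\Pi\Phi_0\|^2=E\|\Phi_0\|^2=E\|\Phi_n\|^2$. An orthogonal projection that preserves the norm of a vector fixes that vector. Thus $\Phi_n=\Pi\Phi_0$ almost surely.

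By Fubini's theorem, we can fix $\sigma(0)$ and $\beta(0)$ so that $u=\Phi_0\ne0$ and this identity holds for almost all noises. This also fixes $\sigma(n)$. The noises have a density, so the resulting network carries every component of

$$f(y)=R(y(n))\cdots R(y(1))\,u. \tag{4.4}$$

By Lemma 1, it carries their restrictions to every connected open set.

Choose a ball in $\mathbb R^m$ on which the distinct eigenvalues $i\theta_j(z)$ of $X(z)$ are analytic and stay distinct. The $\theta_j$ are real algebraic functions. Since $X(z)$ is diagonalizable,

$$R(z)=\sum_j e^{i\theta_j(z)}\prod_{l\ne j}\frac{X(z)-i\theta_l(z)}{i\theta_j(z)-i\theta_l(z)}.$$

The components of $f$ are therefore algebraic-trigonometric on the product $O$ of $n$ copies of this ball.

*Proof of 1).* Since $n>N$, Theorem 1 gives $S_t(f)=0$ for some $t$. Thus $f$ does not depend on $y(t)$, on $O$ and, by analyticity, everywhere. Setting the other inputs to zero in (4.4) gives $R(z)u=u$ for all $z$. Hence $X_iu=0$ for all $i$, a contradiction.

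*Proof of 2).* By Lemma 3 and analyticity, the differential of each component of $f$ lies in $\mathcal L$ at every point of $\mathbb R^{mn}$. So does the derivative of this differential with respect to $y_j(\tau)$ at the origin. By (4.4), these derivatives are the components of the linear map

$$\ell_\tau(y)=\sum_{t>\tau}X(y(t))X_ju+\tfrac12\big(X(y(\tau))X_j+X_jX(y(\tau))\big)u+\sum_{t<\tau}X_jX(y(t))u.$$

Subtraction gives

$$\ell_\tau(y)-\ell_{\tau+1}(y)=\tfrac12\big[X\big(y(\tau)+y(\tau+1)\big),X_j\big]u.$$

Choose $i$ and $j$ with $[X_i,X_j]u\ne0$. Then there is a nonzero $a\in\mathbb R^m$ such that $\mathcal L$ contains $a\cdot(y(\tau)+y(\tau+1))$ for $\tau=1,\dots,n-1$. These are $N+1$ linearly independent forms, contrary to (2.4). ∎

The heading satisfies the hypothesis of 1), and rotation in three dimensions satisfies both hypotheses. The state of a GRU or of a multilayer tanh network is always bounded. So is that of a standard LSTM, without peephole connections, when the measurements are bounded, because its forget gates then stay below a constant less than $1$.

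## V. Examples

The first example applies Theorem 1 to a system from [14]. The other three mark the limits of the two theorems.

*Example 1:* The linear system of [14, Example 3] is

$$x(t+1)=0.9\,x(t)+0.2\,v'(t),\qquad y(t)=x(t)+v(t),$$

where $x(0)$ and all the noises are independent standard Gaussian variables. Its Kalman gains $k_t$ lie in $(0,1)$, and

$$E[x(n)\mid y^n]=\sum_{t=1}^n k_t\Big(\prod_{\tau=t+1}^n0.9\,(1-k_\tau)\Big)y(t).$$

No coefficient is zero. If $N<n$, Theorem 1 shows that every Borel function of $\beta(n)$ differs from the Kalman estimate with probability one, and so has a strictly larger mean square error. A delay line of $n$ neurons loses nothing. Exactly $n$ neurons are thus needed to carry this one-dimensional statistic.

The theorem does not say that the excess error is large. This Kalman filter is stable, and Lo observed nearly optimal performance with seven neurons.

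*Example 2:* One neuron carries $y(2)+\tanh y(1)$. Real exponentials therefore cannot be admitted in (2.5).

Nor does Theorem 1 extend to gated networks. With $\beta_\pm(0)=1$ and

$$\beta_\pm(t)=\tfrac12\big(1\pm\tanh y(t)\big)\,\beta_\pm(t-1),$$

we have $y(1)+\dots+y(n)=\frac12\log(\beta_+(n)/\beta_-(n))$ for every $n$.

*Example 3:* Consider the heading (1.2), with i.i.d. increments that have a density and satisfy $|y(t)|\le L$. We may take $L$ to be a multiple of $2\pi$. We show that for every $\epsilon>0$ there is an $N$ such that, for each $T$, some RMLP with $N$ neurons and constant weights has $C_T<\epsilon$.

Define $z(1)=y(1)$ and

$$z(t+1)=z(t)-L\operatorname{sgn}z(t)+y(t+1).$$

Then $|z(t)|\le2L$ and $z(t)\equiv\theta(t)\pmod{2\pi}$. Also $z(t)\neq0$ almost surely, since $\theta(t)$ has a density. By [13], there is a function

$$g(z)=c+\sum_{j=3}^N V_j\tanh(u_jz+b_j)$$

whose squared distance from $(\cos z,\sin z)$ is below $\epsilon/2$ on $[-2L,2L]$.

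Start from $\beta(0)=0$, write $\hat z(t)=y(t)+\beta_1(t-1)/\gamma-L\beta_2(t-1)$, and let

$$\beta_1(t)=\tanh(\gamma\hat z(t)),\quad \beta_2(t)=\tanh(\hat z(t)/\gamma),\quad \beta_j(t)=\tanh(u_j\hat z(t)+b_j)\ \ (j\ge3).$$

This is an RMLP with output $g(\hat z(t))$. By induction on $t$, $\hat z(t)\to z(t)$ almost surely as $\gamma\downarrow0$. Since $g$ is bounded, $C_T<\epsilon$ for small $\gamma$.

For this system and RMLP's with constant weights, we thus have

$$\lim_{N\to\infty}\ \sup_T\ \inf_w C_T(w)=0,\qquad\text{but}\qquad \inf_N\ \inf_w\ \liminf_{T\to\infty}C_T(w)=1.$$

*Example 4:* Keep the system of Example 3, but replace tanh by $\max(0,\cdot)$ and allow any initial state. Then, for every $\epsilon>0$, one network with constant weights has $\|\alpha(t)-x(t)\|<\epsilon$ for all $t$.

As in [16], the angle is represented on a polygon. Let $\kappa$ be a $2\pi$-periodic piecewise linear parametrization of the boundary of a square, injective modulo $2\pi$. The map

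$$(\kappa(\theta),\Delta)\mapsto\kappa(\theta+\Delta),\qquad|\Delta|\le2L,$$

is piecewise linear on a compact polyhedron, so it extends to a continuous piecewise linear map on $\mathbb R^3$ with finitely many pieces. Every such map is computed exactly by a feedforward ReLU network with two hidden layers [1, Theorem 2.1].

Place these two layers side by side, as two groups of neurons in the recurrent layer. Add a neuron $\max(0,y(t)+L)$, which makes $y(t-1)$ available at time $t$. Initialize all of them as if $\theta$ and $y$ had been zero up to time $0$.

At time $t$, the first group receives $\Delta=y(t-1)+y(t)$, together with $\kappa(\theta(t-2))$ read from the lagged state of the second group. The second group then yields $\kappa(\theta(t))$ at time $t+1$. By induction, this is exact for all $t$. A third group receives the same inputs as the first. Since $x(t)$ is a continuous function of these inputs on a compact set, the third group can approximate it uniformly within $\epsilon$ [13].

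## VI. Conclusion

The following has been shown for neural filters with one hidden layer of tanh neurons:

1) The lagged feedbacks carry an algebraic-trigonometric statistic only by carrying separately the measurement components on which it depends.
2) For the rotation systems of Theorem 2, no fixed network is better in the long run than the zero estimate. Under the commutator condition, this extends to gated networks with bounded state.
3) For the heading with bounded increments, the size needed for a given accuracy does not grow with the interval. At any fixed size, however, an error bounded away from $1$ forces the weights to grow without bound. ReLU networks do not have this limitation.

The proof of Theorem 2 uses compactness and gives no rate, so it does not tell how long a network with given weights remains useful. We also do not know whether a gated network with bounded state can follow the planar heading forever.
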